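# GRADIENT DESCENT WITH TWO LEARNING RATES IS BAYES-OPTIMAL FOR RANK-ONE MATRIX DENOISING, ONE FACTOR AT A TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rank-one denoising of a rectangular matrix has two unknown factors, so gradient descent (GD) has two learning rates. We ask what can be achieved by scheduling them separately, in high dimensions and from an initial point correlated with the signal. For either factor, plain GD with nonnegative, dimension-free rates matches Bayes approximate message passing with the same number of matrix-vector products, and so approaches the Bayes-optimal overlap geometrically fast. It needs no momentum, penalty, or stored copy of the initial point. This holds at every signal-to-noise ratio, including from initial points where the equal-rate gradient flow fails. Long steps are necessary: descending flows reach exactly the Hurwitz-stable spectral filters, up to closure, and these are uniformly suboptimal. A single reversal between descent and ascent removes that gap. Finally, we characterize the pairs of overlaps that one run can reach. The only constraint is that a certain determinant has real zeros. As a consequence, both factors can be Bayes-optimal at the same time if and only if one of the two initial overlaps is zero.

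## 1 INTRODUCTION

Consider estimating unit vectors $\boldsymbol u^*,\boldsymbol v^*$ from $\boldsymbol X=\boldsymbol Z+\lambda\boldsymbol u^*\boldsymbol v^{*\top}\in\mathbb R^{p\times n}$, where $\boldsymbol Z$ is noise and $p/n\to c$. Zhuang & Song (2026) solved the gradient flow for this problem in closed form, starting from overlaps $\alpha_u,\alpha_v$ with the ground truth. Their flow ends, at best, at the overlap of the top singular vectors. It ends at zero overlap if $\lambda\le c^{1/4}$, or if

$$\frac{\alpha_u}{\sqrt{\lambda^2+c}}+\frac{\alpha_v}{\sqrt{\lambda^2+1}}=0.\tag{1}$$

Thus the limit keeps only a sign from the information in the initial point. They propose early stopping to keep more.

The rectangular model offers another control. With one learning rate, a schedule only changes the clock of the flow. With a rate for each factor, it changes the path, because moves of the two factors do not commute. This paper determines which overlaps such schedules can reach.

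### 1.1 RELATED WORKS

The closest works are Zhuang & Song (2026) and, for symmetric matrices, Bodin & Macris (2021). Both use one learning rate. D'Ascoli et al. (2022) optimize a single schedule for noisy dynamics in spiked models. Lu et al. (2026) use large steps on one sphere to compute extremal eigenvectors. In convex optimization, long steps are known to accelerate GD (Young, 1953; Altschuler & Parrilo, 2023). Our goal is different, since the best estimator is not a critical point of the loss.

Bayes-optimal errors for rectangular spiked models are known (Miolane, 2017; Reeves, 2020). Celentano et al. (2020) proved that Bayes approximate message passing (AMP) is optimal among general first-order methods with side information. AMP uses a memory term and reinjects the side information at every iteration. Our benchmark, Proposition 2, is the spherical-prior version of these known values. The new results concern what GD can reach.

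Several tools are classical. The link between two-block relaxation and three-term recurrences goes back to Golub & Varga (1961). We use Routh's algorithm and the Hermite–Biehler theorem (Gantmacher, 1959, Chapter XV). Lemma 2 is an $L^1$ variant of the Laguerre–Pólya restriction on limits of real-rooted polynomials. Velikanov et al. (2024) implement spectral filters in regression by a different mechanism, using an auxiliary flow.

### 1.2 CONTRIBUTIONS

- We find the exact best overlap of alternating GD with $k$ matrix-vector products. It equals that of Bayes AMP for every $k$ (Theorem 1).
- We characterize what descending flows can reach and prove a uniform gap to optimality. In particular, scheduled GD beats every stopping time of the equal-rate flow. One reversal of the flow closes the gap (Theorem 2).
- We characterize the jointly reachable overlaps, and decide exactly when both factors can be optimal at once (Theorem 3).

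### 1.3 NOTATIONS AND ORGANIZATION

**Notations:** Polynomials have real coefficients. A nonzero polynomial is *stable* if all its zeros have negative real part. A polynomial is *real-rooted* if it is zero or has only real zeros. We split a polynomial as $h(\sigma)=P_h(\sigma^2)+\sigma Q_h(\sigma^2)$. The Marčenko–Pastur law with ratio $c$ is $\mu$, and $\underline\mu=(1-c)\delta_0+c\mu$. We set $E_\pm=(1\pm\sqrt c)^2$ and $\vartheta_\lambda=(1+\lambda^2)(c+\lambda^2)/\lambda^2\ge E_+$.

**Organization:** Section 2 defines the algorithms, Section 3 states the results, and Section 4 works through an example. Section 5 lists open questions. Proofs are in the appendices.

## 2 PROBLEM SETUP

**Assumption 1.** *$p/n\to c\in(0,\infty)$, and $\lambda>0$ is fixed.*

**Assumption 2.** *The variables $\sqrt nZ_{ij}$ come from one i.i.d. double array with mean zero, variance one, and finite fourth moment.*

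**Assumption 3.** *The unit vectors $\boldsymbol u^*,\boldsymbol v^*,\boldsymbol u_0,\boldsymbol v_0$ are deterministic. The overlaps $\alpha_u=\langle\boldsymbol u_0,\boldsymbol u^*\rangle$ and $\alpha_v=\langle\boldsymbol v_0,\boldsymbol v^*\rangle$ are fixed in $(-1,1)$ and are not both zero.*

These assumptions hold throughout. With $f_j=\langle\boldsymbol u_j,\boldsymbol X\boldsymbol v_j\rangle$, Riemannian GD for the loss $\frac12\|\boldsymbol X-\boldsymbol u\boldsymbol v^\top\|_F^2$ on two unit spheres is

$$\boldsymbol u_{j+1}=\frac{\boldsymbol u_j+\eta^u_j(\boldsymbol X\boldsymbol v_j-f_j\boldsymbol u_j)}{\|\boldsymbol u_j+\eta^u_j(\boldsymbol X\boldsymbol v_j-f_j\boldsymbol u_j)\|},\qquad 
\boldsymbol v_{j+1}=\frac{\boldsymbol v_j+\eta^v_j(\boldsymbol X^\top\boldsymbol u_j-f_j\boldsymbol v_j)}{\|\boldsymbol v_j+\eta^v_j(\boldsymbol X^\top\boldsymbol u_j-f_j\boldsymbol v_j)\|}.\tag{2}$$

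A *schedule* is a finite list of pairs $(\eta_j^u,\eta_j^v)$ of **nonnegative** numbers. It may depend on $(c,\lambda,\alpha_u,\alpha_v)$, but not on $n$ or the data.

A *$u$-phase* is a run of steps with $\eta^v_j=0$, and a $v$-phase is defined likewise. A $u$-phase needs only the single product $\boldsymbol X\boldsymbol v$. So a schedule made of $k$ phases costs $k$ matrix-vector products.

A *flow* is a solution on a finite time interval of

$$\dot{\boldsymbol u}=\eta^u(t)(\boldsymbol I-\boldsymbol u\boldsymbol u^\top)\boldsymbol X\boldsymbol v,\qquad\dot{\boldsymbol v}=\eta^v(t)(\boldsymbol I-\boldsymbol v\boldsymbol v^\top)\boldsymbol X^\top\boldsymbol u,\tag{3}$$

with piecewise constant real rates. The rates and the interval are again independent of $n$ and the data. The flow is *descending* if both rates are nonnegative. Zhuang & Song (2026) treat $\eta^u=\eta^v=1$.

## 3 MAIN RESULTS

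### 3.1 FILTERS AND THE BENCHMARK

To a polynomial $h$, called a *filter*, associate the vectors

$$\boldsymbol U[h]=P_h(\boldsymbol X\boldsymbol X^\top)\boldsymbol u_0+Q_h(\boldsymbol X\boldsymbol X^\top)\boldsymbol X\boldsymbol v_0,\qquad 
\boldsymbol V[h]=P_h(\boldsymbol X^\top\boldsymbol X)\boldsymbol v_0+Q_h(\boldsymbol X^\top\boldsymbol X)\boldsymbol X^\top\boldsymbol u_0 .$$

Then $\boldsymbol X\boldsymbol V[h]=\boldsymbol U[\sigma h]$ and $\boldsymbol X^\top\boldsymbol U[h]=\boldsymbol V[\sigma h]$.

**Proposition 1.** *(Deterministic Limits) Almost surely, $\langle\boldsymbol U[h],\boldsymbol U[h']\rangle\to(h,h')_u$ and $\langle\boldsymbol u^*,\boldsymbol U[h]\rangle\to\ell_u(h)$. The limits depend only on $(c,\lambda,\alpha_u,\alpha_v)$, and $(\cdot,\cdot)_u$ is an inner product. The same holds for $v$.*

*For every schedule or flow, the final overlaps with $\boldsymbol u^*,\boldsymbol v^*$ converge almost surely to constants $\widetilde q_u,\widetilde q_v$. For a schedule, $(\widetilde q_u,\widetilde q_v)=(\ell_u(h),\ell_v(g))$, where $(h,g)$ is the terminal pair of the recursion*

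$$h_0=g_0=1,\qquad h_{j+1}\propto(1-\eta_j^u\widetilde f_j)h_j+\eta_j^u\sigma g_j,\qquad g_{j+1}\propto(1-\eta_j^v\widetilde f_j)g_j+\eta_j^v\sigma h_j.\tag{4}$$

*Here each right side is divided by its norm, and $\widetilde f_j=(h_j,\sigma g_j)_u=(\sigma h_j,g_j)_v$.*

*Proof:* See Appendix B. □

Write $\mathcal O_u(h)=\ell_u(h)^2/\|h\|_u^2$ for the squared overlap of a filter, and define $\mathcal O_v$ likewise. Set $m_u^{(0)}=\alpha_u^2$, $m_v^{(0)}=\alpha_v^2$, and

$$\frac1{1-m_u^{(k+1)}}=\frac1{1-\alpha_u^2}+\frac{\lambda^2}{c}m_v^{(k)},\qquad\frac1{1-m_v^{(k+1)}}=\frac1{1-\alpha_v^2}+\lambda^2m_u^{(k)}.\tag{5}$$

To describe the limit of this recursion, put

$$z_u=\lambda^2+\frac c{1-\alpha_u^2},\qquad z_v=\lambda^2+\frac1{1-\alpha_v^2},\qquad z=\frac{z_uz_v}{\lambda^2}>\vartheta_\lambda .$$

Let $\rho\in(0,1)$ solve $z=1+c+\sqrt c(\rho+\rho^{-1})$, and define

$$m_u=1-\frac{c+\sqrt c\,\rho}{z_u},\qquad m_v=1-\frac{1+\sqrt c\,\rho}{z_v}.\tag{6}$$

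In the *Bayes model*, $\boldsymbol Z$ is Gaussian and $\boldsymbol u_0,\boldsymbol v_0$ are known. The signals $\boldsymbol u^*,\boldsymbol v^*$ are uniform among unit vectors with the prescribed overlaps, independently of each other and of $\boldsymbol Z$.

**Proposition 2.** *(Benchmark) The following hold, and likewise for $v$.*

*(a) $\max\{\mathcal O_u(h):h\ne0,\ \deg h\le k\}=m_u^{(k)}$.*

*(b) $0<m_u-m_u^{(k)}=\Theta(\rho^k)$.*

*(c) In the Bayes model, the maximum of $\mathbb E\langle\widehat{\boldsymbol u},\boldsymbol u^*\rangle$ over all unit-vector estimators tends to $\sqrt{m_u}$.*

*Proof:* See Appendix C. □

### 3.2 ESTIMATING ONE FACTOR

Theorems 1 and 2 are stated for $u$. They also hold for $v$.

**Theorem 1.** *(Optimal Learning Curve) Let $k\ge1$.*

*(a) The supremum of $\widetilde q_u^{\,2}$ over schedules made of $k$ phases is $m_u^{(k)}$. Two steps per phase suffice to approach it.*

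*(b) Every $q$ with $q^2<m_u^{(k)}$ equals $\widetilde q_u$ for a schedule with $k+2$ phases of at most three steps each.*

*(c) The set of values of $\widetilde q_u$ over all schedules is exactly $(-\sqrt{m_u},\sqrt{m_u})$.*

*Proof:* See Appendix D. □

**Remark 1.** *(Comparison with AMP)* Recursion (5) is the state evolution of Bayes AMP for Gaussian priors with Gaussian side information (Celentano et al., 2020). So GD matches AMP product for product, although it keeps only its current iterate. It comes within $\varepsilon$ of the Bayes overlap in $O(\log(1/\varepsilon))$ steps. This order is optimal by Proposition 2, since each step raises the degree of the filters by at most one.

**Remark 2.** *(Comparison with the Equal-Rate Flow)* Theorem 1 has no threshold in $\lambda$ and no exceptional line (1). The sign of the overlap can also be chosen freely through the schedule.

### 3.3 GRADIENT FLOW

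A step *overshoots* if $\eta_j^u\widetilde f_j>1$ or $\eta_j^v\widetilde f_j>1$. In the first case $\boldsymbol u$ moves past $\boldsymbol X\boldsymbol v/\|\boldsymbol X\boldsymbol v\|$, which minimizes the loss for the current $\boldsymbol v$.

**Theorem 2.** *(Stable Filters and One Reversal)*

*(a) We have*

$$\sup_{\text{descending flows}}\widetilde q_u^{\,2}\;=\sup_{\text{schedules without overshoot}}\widetilde q_u^{\,2}\;=\;\sup_{h\text{ stable}}\mathcal O_u(h)\;<\;m_u .$$

*(b) Suppose $\alpha_u\alpha_v\ge0$. Over flows whose rates are nonnegative up to some time and nonpositive afterwards, the supremum of $\widetilde q_u^{\,2}$ is $m_u$. If $\alpha_u\alpha_v<0$, the same holds with the two periods exchanged.*

*Proof:* See Appendix E. □

**Remark 3.** *(Role of the Reversal)* With a common rate, ascent retraces descent and gains nothing. In (b), the ascent cancels the leading part of the descent, and the remainder is the desired filter.

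### 3.4 ESTIMATING BOTH FACTORS

Call a pair of filters with $h(0)=g(0)=1$ *admissible* if

$$D_{h,g}(x)=P_h(x)P_g(x)-xQ_h(x)Q_g(x)$$

is real-rooted. Let $\mathcal A\subset[0,1]^2$ be the closure of the set of pairs $(\widetilde q_u^{\,2},\widetilde q_v^{\,2})$ over all schedules.

**Theorem 3.** *(Jointly Reachable Overlaps)*

*(a) $\mathcal A$ is the closure of $\{(\mathcal O_u(h),\mathcal O_v(g)):(h,g)\text{ admissible}\}$. Allowing negative rates does not enlarge it.*

*(b) $(m_u,m_v)\in\mathcal A$ if and only if $\alpha_u\alpha_v=0$.*

*Proof:* See Appendix F. □

So when both initial vectors are informative, every run leaves a fixed gap in at least one factor. Two separate runs leave none.

**Corollary 1.** *(One Rate Does Not Always Suffice) If $c=1$ and $\alpha_u=\alpha_v$, then $\sup\widetilde q_u^{\,2}<m_u$ over schedules with $\eta_j^u=\eta_j^v$ for all $j$.*

*Proof:* By symmetry, the limits for $u$ and $v$ in Proposition 1 coincide. Hence (4) gives $h_j=g_j$ and $\widetilde q_u=\widetilde q_v$. Also $m_u=m_v$, so Theorem 3(b) applies. □

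## 4 AN EXAMPLE

This example is an exact calculation in the high-dimensional limit. Take $c=\lambda=1$, $\alpha_u=-1/\sqrt2$ and $\alpha_v=1/\sqrt2$. The signal is at the threshold and (1) holds, so the equal-rate flow tends to zero overlap. Recursion (5) gives

$$m_u^{(k)}=\tfrac12,\ \tfrac35,\ \tfrac8{13},\ \tfrac{21}{34},\ \ldots\ \longrightarrow\ m_u=\tfrac{\sqrt5-1}2 .$$

The expansion in Appendix B gives $(\sigma^i,\sigma^j)_u=(\sigma^i,\sigma^j)_v=M_{i+j}$, where

$$(M_0,\dots,M_6)=(1,-\tfrac12,\tfrac32,-\tfrac32,4,-5,\tfrac{25}2),\qquad(\ell_u(\sigma^j))_{j=0}^3=\tfrac1{\sqrt2}(-1,1,-2,3).$$

Applying (4) to the following five steps gives:

| Factor moved | Rate | New filter, up to a positive multiple | $\widetilde q_u$ |
|---|---|---|---|
| $u$ | $4$ | $4\sigma+3$ | $1/\sqrt{42}$ |
| $u$ | $154/(5\sqrt{21})\approx6.72$ | $\sigma-2$ | $\sqrt{3/5}$ |
| $v$ | $\sqrt{3/10}\approx0.55$ | $2\sigma^2-4\sigma+5$ | $\sqrt{3/5}$ |
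| $v$ | $2\sqrt{4170}/39\approx3.31$ | $2\sigma^2-4\sigma-5$ | $\sqrt{3/5}$ |
| $u$ | $\sqrt{130}/68\approx0.17$ | $\sigma^3-2\sigma^2+3\sigma-11$ | $\sqrt{21/34}$ |

The second and fourth steps overshoot. Three matrix-vector products take the overlap from $-0.7071$ to $0.7859$. The Bayes value is $0.7862$.

## 5 CONCLUSIONS

Two learning rates let plain GD approximate any filter for one factor, at no extra cost in matrix-vector products. Its limitations are described by zeros of polynomials: stability for descending flows, and a real-rooted determinant for pairs of factors.

Our results take $n\to\infty$ for a fixed schedule and assume that $(\lambda,\alpha_u,\alpha_v)$ is known. We do not bound the size or numerical sensitivity of the rates. The gaps in Theorems 2 and 3 are characterized variationally, not in closed form. It remains open how few overshoots suffice, and whether a common rate can be optimal for one factor when $c\ne1$.

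# APPENDIX

## A MATHEMATICAL TOOLS

### A.1 RESULTS ON POLYNOMIALS

Given real numbers $a_1,\dots,a_k$ and polynomials $w_{-1},w_0$, define

$$w_j=w_{j-2}+a_j\sigma w_{j-1}.\tag{7}$$

Also set $R_{k+2}=0$, $R_{k+1}=1$ and $R_j=a_j\sigma R_{j+1}+R_{j+2}$. The expression $R_jw_{j-1}+R_{j+1}w_{j-2}$ does not depend on $j$, so

$$w_k=R_1w_0+R_2w_{-1}.\tag{8}$$

Here $R_1$ has the parity of $k$, and $R_2$ has the opposite parity.

**Lemma 1.** *(Routh's Algorithm) Let $w_{-1}=w_0=1$. As $a$ ranges over $\mathbb R^k$, the polynomials $w_k$ are dense in $\{h:\deg h\le k,\ h(0)=1\}$. As $a$ ranges over $(0,\infty)^k$, they are exactly the stable polynomials of degree $k$ with $h(0)=1$.*

*Proof:* Given $h$, let $R_1,R_2$ be its two parity parts. Define $R_{j+2}=R_j-a_j\sigma R_{j+1}$, choosing $a_j$ to cancel the leading term. Unless a leading coefficient vanishes, this ends with $R_{k+1}=1$ and $R_{k+2}=0$, and then $h=w_k$ by (8).

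These leading coefficients are rational functions of the coefficients of $h$. None vanishes identically, as the case $a_1=\dots=a_k=1$ shows. This proves density. The second assertion is Routh's criterion (Gantmacher, 1959, Chapter XV). □

We also use one consequence of the Hermite–Biehler theorem: if $h$ is stable, then $P_h$ and $Q_h$ are real-rooted.

**Lemma 2.** *(Real-Rooted Polynomials Cannot Imitate a Pole) Let $K\subset(0,z)$ be a compact interval of positive length, and put $\gamma=|K|^2/z^2$. Every real-rooted $D$ satisfies*

$$\int_K\Big|D(x)-\frac1{z-x}\Big|\,\mathrm dx\ge\frac{|K|}{2z}\big(1-e^{-\gamma/64}\big).$$

*Proof:* The case $D=0$ is clear. Otherwise let $\psi=\log|(z-x)D(x)|$. Then $\psi''=-\sum_i(x-x_i)^{-2}$, summed over the zeros of $(z-x)D$.

Let $J$ be a component of $K$ with these zeros removed. Either an endpoint of $J$ is a zero, or $J=K$ and we use the zero at $z$. In both cases $\psi''\le-\gamma/|J|^2$ on $J$.

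Suppose $\{x\in J:|\psi|\le\gamma/64\}$ has measure greater than $|J|/2$. It then contains three points whose consecutive gaps exceed $|J|/4$. The second divided difference of $\psi$ at these points has modulus less than $2(\gamma/64)(4/|J|)^2=\gamma/(2|J|^2)$. But it equals $\psi''/2$ at some point of $J$, a contradiction.

Thus $|\psi|>\gamma/64$ on at least half of $K$. There $|(z-x)D-1|\ge1-e^{-\gamma/64}$. Divide by $z-x\le z$ and integrate. □

### A.2 RESULTS ON A SINGLE PHASE

**Lemma 3.** *(Moves Within a Phase) Let $u$ be a unit vector in an inner product space, and let $y$ be linearly independent of $u$. Consider normalized steps $u\mapsto u+\eta(y-\langle u,y\rangle u)$ with $\eta\ge0$, in the plane spanned by $u$ and $y$.*

*(a) Two steps can reach any line through the origin, except possibly $y^\perp$.*

*(b) Three steps can reach any unit vector having positive inner product with $y$.*

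*(c) For $a\ne0$, the flow $\dot u=\operatorname{sgn}(a)(y-\langle u,y\rangle u)$ reaches $(u+ay)/\|u+ay\|$ in finite time.*

*Proof:* Measure angles from $y$, with $u$ at angle $\theta\in(0,\pi)$. A step sends $\phi$ to $\phi-\arctan(\eta\|y\|\sin\phi)$. So from $0<|\phi|<\pi$ it can turn toward $y$, and possibly past it, by any angle in $[0,\pi/2)$.

Suppose $\theta<\pi/2$, and let $\psi\in(-\pi/2,\pi/2)$ be a target. First move to a small nonzero angle on the side opposite to $\psi$ (either side if $\psi=0$). Then move to $\psi$. This proves (a) and (b) in this case.

Suppose $\theta\ge\pi/2$. One step enters $(0,\pi/2)$, which proves (b). Two equal turns reach any $\psi\in(\theta-\pi,\theta]$, because the intermediate angle is positive. This proves (a).

Part (c) follows from $\dot\phi=-\operatorname{sgn}(a)\|y\|\sin\phi$. □

### A.3 RESULTS ON RANDOM MATRICES

**Lemma 4.** *Almost surely, $\|\boldsymbol Z\|\to1+\sqrt c$. For a polynomial $\phi$ and bounded deterministic vectors $\boldsymbol a,\boldsymbol a'\in\mathbb R^p$ and $\boldsymbol b,\boldsymbol b'\in\mathbb R^n$, each of the following tends to zero almost surely:*

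$$\boldsymbol a^\top\phi(\boldsymbol Z\boldsymbol Z^\top)\boldsymbol a'-\langle\boldsymbol a,\boldsymbol a'\rangle\!\int\!\phi\,\mathrm d\mu,\qquad 
\boldsymbol b^\top\phi(\boldsymbol Z^\top\boldsymbol Z)\boldsymbol b'-\langle\boldsymbol b,\boldsymbol b'\rangle\!\int\!\phi\,\mathrm d\underline\mu,\qquad 
\boldsymbol a^\top\phi(\boldsymbol Z\boldsymbol Z^\top)\boldsymbol Z\boldsymbol b .$$

*For Gaussian noise, $\limsup\|\boldsymbol X\|^2\le\vartheta_\lambda$ almost surely.*

The first statement is due to Yin et al. (1988). The second follows from Zhuang & Song (2026, Lemma 4) by Cauchy's formula and polarization. The third is from Benaych-Georges & Nadakuditi (2012).

## B PROOF OF PROPOSITION 1

**Inner products.** Write $\boldsymbol u_0=\alpha_u\boldsymbol u^*+\boldsymbol u^\perp$ and $\boldsymbol v_0=\alpha_v\boldsymbol v^*+\boldsymbol v^\perp$. Call an alternating product of $\boldsymbol Z$ and $\boldsymbol Z^\top$ a word. By Lemma 4, inner products of words applied to $\boldsymbol u^*,\boldsymbol v^*,\boldsymbol u^\perp,\boldsymbol v^\perp$ converge. The limit is zero when the two starting vectors differ.

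Using $\boldsymbol X\boldsymbol y=\boldsymbol Z\boldsymbol y+\lambda\langle\boldsymbol v^*,\boldsymbol y\rangle\boldsymbol u^*$ and its transpose, induction on the degree gives

$$\boldsymbol U[h]=P_h(\boldsymbol Z\boldsymbol Z^\top)\boldsymbol u^\perp+Q_h(\boldsymbol Z\boldsymbol Z^\top)\boldsymbol Z\boldsymbol v^\perp+\boldsymbol r,$$

and similarly for $\boldsymbol V[h]$. Here $\boldsymbol r$ is a combination of finitely many words applied to $\boldsymbol u^*,\boldsymbol v^*$, with almost surely convergent coefficients. So the limits exist and depend only on the four parameters.

The three terms are asymptotically orthogonal, so

$$\|h\|_u^2\ge(1-\alpha_u^2)\int P_h^2\,\mathrm d\mu+(1-\alpha_v^2)\int xQ_h^2\,\mathrm d\underline\mu .$$

Fix a compact interval $K\subset(E_-,E_+)$ of positive length. Both measures have densities bounded below on $K$. Hence, for some $\kappa>0$,

$$\min\{\|h\|_u^2,\|h\|_v^2\}\ge\kappa\int_K(P_h^2+Q_h^2)\,\mathrm dx.\tag{9}$$

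In particular, both forms are positive definite.

**Schedules.** By induction, each iterate of (2) is $\boldsymbol U$ or $\boldsymbol V$ applied to a polynomial with random coefficients. These coefficients converge to those in (4), since the denominators in (2) are at least one. This also holds for negative rates.

**Flows.** The vector field (3) is Lipschitz on the spheres, with a constant depending only on $\|\boldsymbol X\|$ and the rates. A step of (2) with rates $\delta\eta$ follows the flow for time $\delta$ with error $O(\delta^2)$. By Grönwall's inequality the total error is $O(\delta)$, uniformly for large $n$. So the overlaps of the flow converge, and their limits are limits of those of the discretizations.

When one rate is zero, the flow stays in a plane, and its coefficients depend continuously on the Gram matrix of that plane. Thus Lemma 3(c) applies directly to the limiting filters. □

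**Continuous filters.** Fix $L\in(\vartheta_\lambda,z)$. On the event $\mathcal E=\{\|\boldsymbol X\|^2\le L\}$ we have $\|\boldsymbol U[h]\|\le\|P_h\|_\infty+\sqrt L\|Q_h\|_\infty$, with supremum norms on $[0,L]$. The limits may be computed with Gaussian noise, for which $\mathcal E$ eventually holds. By the Weierstrass theorem, the forms, the functionals $\ell_u,\ell_v$, and (9) extend continuously to all filters with $P_h,Q_h\in\mathcal C([0,L])$. For Gaussian noise, the convergence extends as well.

## C PROOF OF PROPOSITION 2

The limits do not depend on the noise distribution, so we take $\boldsymbol Z$ Gaussian.

### C.1 FILTERS OF BOUNDED DEGREE

We apply Gaussian conditioning, as in Bolthausen (2014), to the bases of Saunders et al. (1988). For this subsection, let $m_u^{(k)},m_v^{(k)}$ denote the maxima in (a), with $m_u^{(-1)}=m_v^{(-1)}=0$. Their values at $k=0$ are $\alpha_u^2,\alpha_v^2$. We show that they satisfy (5).

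Apply Gram–Schmidt to $\boldsymbol U[1],\boldsymbol U[\sigma],\dots$ to obtain $\boldsymbol a_0,\boldsymbol a_1,\dots$. Obtain $\boldsymbol b_0,\boldsymbol b_1,\dots$ from $\boldsymbol V$ in the same way. By (9), any fixed number of these vectors is well defined for large $n$. Let $\boldsymbol\Pi_k$ project onto the orthogonal complement of $\boldsymbol a_0,\dots,\boldsymbol a_k$. Then

$$r_k:=\|\boldsymbol\Pi_k\boldsymbol u^*\|^2\to1-m_u^{(k)},\qquad y_k:=\langle\boldsymbol b_k,\boldsymbol v^*\rangle,\qquad y_k^2\to m_v^{(k)}-m_v^{(k-1)}.$$

The vector $\boldsymbol a_{k+1}$ is proportional to

$$\boldsymbol\Pi_k\boldsymbol X\boldsymbol b_k=\boldsymbol\xi+\lambda y_k\boldsymbol\Pi_k\boldsymbol u^*,\qquad\boldsymbol\xi=\boldsymbol\Pi_k\boldsymbol Z\boldsymbol b_k .$$

Condition on $\boldsymbol Z\boldsymbol b_j$ and $\boldsymbol Z^\top\boldsymbol a_j$ for $j<k$. These determine both bases up to index $k$. The block of $\boldsymbol Z$ orthogonal to the queried vectors on both sides keeps its Gaussian law. Therefore $\boldsymbol\xi$ is conditionally $\mathcal N(0,\boldsymbol\Pi_k/n)$.

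It follows that $\|\boldsymbol\xi\|^2\to c$ and $\langle\boldsymbol\xi,\boldsymbol u^*\rangle\to0$ in probability. Hence

$$r_{k+1}=r_k-\frac{\lambda^2y_k^2r_k^2}{c+\lambda^2y_k^2r_k}+o_{\mathbb P}(1),\qquad\text{so}\qquad\frac1{r_{k+1}}=\frac1{r_k}+\frac{\lambda^2y_k^2}c+o_{\mathbb P}(1).$$

Summing gives the first equation of (5). The second follows in the same way, with $\|\boldsymbol\xi\|^2\to1$. This proves (a).

### C.2 THE FIXED POINT

Write (5) as $m_u^{(k+1)}=\phi_u(m_v^{(k)})$ and $m_v^{(k+1)}=\phi_v(m_u^{(k)})$. The map $\Phi=\phi_u\circ\phi_v$ is smooth, increasing and strictly concave on $[0,1]$, with $\Phi(0)>0$ and $\Phi(1)<1$. So it has a unique fixed point $x$, and $0<\Phi'(x)<1$.

Put $y=\phi_v(x)>0$ and $\tau=\lambda^2(1-x)(1-y)$. The fixed-point equations read

$$z_u(1-x)=c+\tau,\qquad z_v(1-y)=1+\tau .$$

Multiplying them gives $z\tau=(c+\tau)(1+\tau)$, while differentiation gives $\Phi'(x)=\tau^2/c$. Thus $\tau=\sqrt c\rho$ and $(x,y)=(m_u,m_v)$.

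The odd and even subsequences of $m_u^{(k)}$ are orbits of $\Phi$. They start at $0$ and $\phi_u(0)$, both strictly below $m_u$. Since $\Phi'(m_u)=\rho^2$, part (b) follows.

### C.3 THE POSTERIOR MEAN

In the Bayes model, the posterior density is proportional to $\exp(n\lambda\langle\boldsymbol u^*,\boldsymbol X\boldsymbol v^*\rangle)$. Let $\bar{\boldsymbol u},\bar{\boldsymbol v}$ be the posterior means. The vector $\boldsymbol w=\boldsymbol u^*-\alpha_u\boldsymbol u_0$ lies on a sphere of squared radius $1-\alpha_u^2$ in $\boldsymbol u_0^\perp$.

For fixed $\boldsymbol e\perp\boldsymbol u_0$, the tangent field $\boldsymbol e-\langle\boldsymbol e,\boldsymbol w\rangle\boldsymbol w/\|\boldsymbol w\|^2$ has divergence $-(p-2)\langle\boldsymbol e,\boldsymbol w\rangle/\|\boldsymbol w\|^2$. Integration by parts against the posterior gives

$$\lambda(\boldsymbol I-\boldsymbol u_0\boldsymbol u_0^\top)\boldsymbol X\bar{\boldsymbol v}=\mathbb E[\zeta\boldsymbol w\mid\boldsymbol X],\qquad\zeta=\frac{(p-2)/n+\lambda\langle\boldsymbol w,\boldsymbol X\boldsymbol v^*\rangle}{1-\alpha_u^2}.$$

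Under the joint law, $\boldsymbol X\boldsymbol v^*=\lambda\boldsymbol u^*+\boldsymbol Z\boldsymbol v^*$, with $\boldsymbol Z$ independent of the signal. Hence $\zeta\to z_u$ and $\langle\boldsymbol u_0,\boldsymbol X\boldsymbol v^*\rangle\to\lambda\alpha_u$ in $L^2$. Repeating the argument for $v$, we obtain

$$z_u\bar{\boldsymbol u}-\lambda\boldsymbol X\bar{\boldsymbol v}=\beta_u\boldsymbol u_0+o_{L^2}(1),\qquad z_v\bar{\boldsymbol v}-\lambda\boldsymbol X^\top\bar{\boldsymbol u}=\beta_v\boldsymbol v_0+o_{L^2}(1),$$

where $\beta_u=c\alpha_u/(1-\alpha_u^2)$ and $\beta_v=\alpha_v/(1-\alpha_v^2)$.

On $\mathcal E$ this system has a bounded inverse, because $L<z$. Solving it gives $\bar{\boldsymbol u}=\boldsymbol U[\bar h]+o_{L^2}(1)$ and $\bar{\boldsymbol v}=\boldsymbol V[\bar g]+o_{L^2}(1)$ on $\mathcal E$, with

$$\bar h=\frac{z_v\beta_u+\lambda\beta_v\sigma}{\lambda^2(z-\sigma^2)},\qquad\bar g=\frac{z_u\beta_v+\lambda\beta_u\sigma}{\lambda^2(z-\sigma^2)}.\tag{10}$$

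For any filter $h$, we have $\mathbb E[1_{\mathcal E}\langle\boldsymbol u^*,\boldsymbol U[h]\rangle]=\mathbb E[1_{\mathcal E}\langle\bar{\boldsymbol u},\boldsymbol U[h]\rangle]$. Apply Proposition 1 conditionally on the signal and use bounded convergence. This gives $\ell_u(h)=(\bar h,h)_u$.

Since $\bar h$ is a limit of polynomial filters, (a) and (b) give $\|\bar h\|_u^2=\sup_h\mathcal O_u(h)=m_u$. The best unit-vector estimator achieves $\mathbb E\|\bar{\boldsymbol u}\|\to\sqrt{m_u}$, which proves (c). We have also shown

$$m_u-\mathcal O_u(h)=\min_{t\in\mathbb R}\|\bar h-th\|_u^2,\qquad m_v-\mathcal O_v(g)=\min_{t\in\mathbb R}\|\bar g-tg\|_v^2.\tag{11}$$

□

## D PROOF OF THEOREM 1

**(a)** During a $u$-phase, $h$ stays in the span of its starting value and $\sigma g$. So each phase raises the maximal degree by at most one. Proposition 2(a) gives the upper bound.

For the lower bound, alternate $k$ phases, ending with a $u$-phase. We follow (7) with $w_{-1}=w_0=1$. Suppose that before phase $j$, the moving filter is a multiple of $w_{j-2}$ and the frozen filter is a multiple of $w_{j-1}$. The polynomials $w_{j-2}$ and $\sigma w_{j-1}$ are independent, since $w_{j-2}(0)=1$. By Lemma 3(a), two steps reach a multiple of $w_j$, for all but at most one value of $a_j$.

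The realizable vectors $(a_1,\dots,a_k)$ are therefore dense in $\mathbb R^k$. By Lemma 1, multiples of the resulting filters are dense among polynomials of degree at most $k$. Since $\mathcal O_u$ is continuous and scale invariant, the supremum is $m_u^{(k)}$.

**(b)** Let $(h,g)$ be a terminal pair from this construction. Both filters have nonzero constant terms. We change the sign of $h$ approximately, using two more phases.

By Lemma 3(b), a $v$-phase reaches a unit filter $g_\delta$ with $(\sigma h,g_\delta)_v=\delta$, for any small $\delta>0$. We may choose $g_\delta$ to converge as $\delta\to0$. A $u$-phase then reaches

$$h_\delta=-h+\frac{2\delta}{\|\sigma g_\delta\|_u^2}\,\sigma g_\delta,$$

because $h_\delta$ is a unit vector with $(h_\delta,\sigma g_\delta)_u=\delta>0$. As $\delta\to0$, we have $h_\delta\to-h$.

So schedules with $k+2$ phases of three steps approach both $\pm(m_u^{(k)})^{1/2}$. They form the connected set $[0,\infty)^{3(k+2)}$, on which $\widetilde q_u$ is continuous. Every intermediate value is therefore attained.

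**(c)** Every schedule produces a polynomial filter, so $\widetilde q_u^{\,2}<m_u$ by Proposition 2. The converse follows from (b) as $k\to\infty$. □

## E PROOF OF THEOREM 2

### E.1 DESCENDING FLOWS

Call the three suprema $S_1,S_2,S_3$, in the order stated. Fine discretizations of a descending flow do not overshoot, so $S_1\le S_2$.

A step without overshoot has the form

$$(h,g)\mapsto(h',g')=(sh+b\sigma g,\ s'g+b'\sigma h),\qquad s,s',b,b'\ge0 .$$

For complex $\sigma$,

$$\operatorname{Re}(h'\overline{g'})=(ss'+bb'|\sigma|^2)\operatorname{Re}(h\overline g)+\operatorname{Re}(\sigma)\big(sb'|h|^2+s'b|g|^2\big),$$

where the overline denotes complex conjugation. Initially $\operatorname{Re}(h\overline g)=1$. If $s,s'>0$ at every step, this quantity stays positive for $\operatorname{Re}\sigma\ge0$, so $h$ is stable. In general, perturbing $s$ and $s'$ shows that $h$ is a limit of stable polynomials. Thus $S_2\le S_3$.

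By Lemma 1, a stable polynomial is a multiple of some $w_k$ with all $a_j>0$. By Lemma 3(c), a descending flow realizes it. Thus $S_3\le S_1$.

Suppose now that $S_3=m_u$. By (11) and (9), there are multiples of stable polynomials whose parts $P$ and $Q$ converge in $L^2(K)$ to $P_{\bar h}$ and $Q_{\bar h}$. These parts are real-rooted by the Hermite–Biehler theorem. By (10), at least one of the two limits is a nonzero multiple of $1/(z-x)$. This contradicts Lemma 2.

### E.2 ONE REVERSAL

Let $\alpha_u\alpha_v\ge0$. By (10), $\bar h$ is a limit of multiples of filters

$$(1+a\sigma)\,G(\sigma^2),\qquad a>0,\quad G\text{ a polynomial},\quad G(0)=1 .$$

It suffices to approximate each such filter. By Lemma 3(c), a flow phase realizes a step of (7), by descent if the coefficient is positive and by ascent if it is negative. Constant terms remain nonzero, so the required linear independence always holds.

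**Descent.** A $u$-phase gives $h_1=1+a\sigma$. A $v$-phase then gives a multiple of $\sigma h_1+\delta$, for any $\delta>0$. All later coefficients are chosen independently of $\delta$, so the final filter is continuous in $\delta$. We may therefore calculate with $\delta=0$, starting from the pair $h_1\cdot(1,\sigma)$.

Choose $d$ with $2d>\deg G$. Apply $2d-1$ alternating phases with coefficient $1$, starting with $u$. The pair becomes $h_1\cdot(A,B)$, where $A$ is even of degree $2d$, $B$ is odd of degree $2d-1$, and $A(0)=1$.

Running these steps backwards is Routh's algorithm for $A+B$, with all coefficients equal to $1$. Hence $A+B$ is stable, and $A$ and $B$ are coprime.

**Ascent.** The polynomials $A$ and $\sigma B$ are coprime of degree $d$ in $\sigma^2$. So there are even polynomials $C_1,C_2$ of degree at most $2d-2$ with

$$C_1A-C_2\,\sigma B=G(\sigma^2).$$

In particular $C_1(0)=1$. Define

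$$R^\varepsilon=\sigma(A+B)+\varepsilon(C_1+\sigma C_2).$$

For small $\varepsilon>0$, this polynomial has $2d$ zeros near those of $A+B$. Its remaining zero is $-\varepsilon+O(\varepsilon^2)$. So $R^\varepsilon/\varepsilon$ is stable with constant term $1$, and Lemma 1 gives it positive coefficients $a_1,\dots,a_{2d+1}$.

Apply $2d+1$ ascending phases with coefficients $-a_1,\dots,-a_{2d+1}$, starting with $u$. Negating the coefficients negates the odd polynomial $R_1$ in (8) and leaves $R_2$ unchanged. The final $u$-filter is therefore

$$\frac{h_1}\varepsilon\Big[(\sigma B+\varepsilon C_1)A-(\sigma A+\varepsilon\sigma C_2)B\Big]=h_1\,G(\sigma^2),$$

as required.

If $\alpha_u\alpha_v<0$, the target has $a<0$. Substitute $-\sigma$ for $\sigma$ in the construction. This negates every coefficient, and so exchanges descent and ascent. □

## F PROOF OF THEOREM 3

Represent a pair of filters by

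$$T(h,g)=\begin{pmatrix}P_h(\sigma^2)&\sigma Q_h(\sigma^2)\\ \sigma Q_g(\sigma^2)&P_g(\sigma^2)\end{pmatrix},\qquad\det T(h,g)=D_{h,g}(\sigma^2).$$

The initial pair corresponds to the identity matrix.

### F.1 THE DETERMINANT IS REAL-ROOTED

A step of (4), with rates of any sign, multiplies $T$ on the left by a matrix

$$\begin{pmatrix}s&b\sigma\\ b'\sigma&s'\end{pmatrix},\qquad s,s',b,b'\in\mathbb R .$$

Its determinant $ss'-bb'\sigma^2$ is real-rooted as a polynomial in $\sigma^2$. Perturb the steps so that $ss'\ne0$, and rescale the two final filters. This shows that every terminal pair is a limit of multiples of admissible pairs, which gives one inclusion in (a).

### F.2 THERE IS NO OTHER CONSTRAINT

Matrices of the above form, with $P$'s and $Q$'s in $\mathcal C([0,L])$, form a Banach algebra. Let $\mathcal R$ be the closure in this algebra of the matrices $T(th,t'g)$, where $t,t'\in\mathbb R$ and $(h,g)$ is the terminal pair of a schedule. Let

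$$\mathcal S=\{M:M\mathcal R\subset\mathcal R\}.$$

This is a closed semigroup containing the constant diagonal matrices. Since $\mathcal R$ contains the identity, $\mathcal S\subset\mathcal R$. By continuity of $\mathcal O_u$ and $\mathcal O_v$, it suffices to show that $T(h,g)\in\mathcal S$ for every admissible pair.

Let $e_{12},e_{21}$ be the matrix units, and write $E(\phi)=I+\phi e_{12}$ and $F(\phi)=I+\phi e_{21}$.

**Step 1: $E(\phi),F(\phi)\in\mathcal S$ for every odd polynomial $\phi$.** The matrix $E(a\sigma)$ replaces $h$ by $h+a\sigma g$. If $h$ and $\sigma g$ are dependent, this only rescales $h$. Otherwise Lemma 3(a) realizes it up to scale, and the exceptional line is covered by closure. So $E(a\sigma)\in\mathcal S$ for every real $a$, and likewise $F(a\sigma)\in\mathcal S$.

In any Banach algebra,

$$e^{[Y,Y']}=\lim_{N\to\infty}\big(e^{Y/N}e^{Y'/N}e^{-Y/N}e^{-Y'/N}\big)^{N^2}.$$

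Hence $\mathcal S$ contains the one-parameter groups generated by iterated brackets of $\sigma e_{12}$ and $\sigma e_{21}$. Their first bracket is $\sigma^2\operatorname{diag}(1,-1)$. Bracketing with it repeatedly gives nonzero multiples of $\sigma^{2j+1}e_{12}$ and $\sigma^{2j+1}e_{21}$ for all $j$. Taking products proves the claim.

**Step 2: $\operatorname{diag}(1,1-t\sigma^2)\in\mathcal S$ for every $t\ne0$.** It suffices to act on terminal pairs with $f=(h,\sigma g)_u>0$, because their multiples are dense in $\mathcal R$. To see this, note that at least one of the pairs $\{h,\sigma g\}$ and $\{g,\sigma h\}$ is independent. Lemma 3(b) then makes $f$ positive while moving one filter arbitrarily little, up to sign.

For small $a>0$, move $h$ to $h_a=(h-a\sigma g)/N_a$, where $N_a=\|h-a\sigma g\|_u$. This is possible by Lemma 3(b), and no move is needed if $h$ and $\sigma g$ are dependent. As $a\to0$, we have $N_a\to1$ and $f_a:=(h_a,\sigma g)_u\to f$.

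Now take one simultaneous step with

$$\eta^u=\frac{r_u}{1+r_uf_a},\qquad\eta^v=\frac{r_v}{1+r_vf_a},\qquad\text{where }r_u=\frac a{N_a},\quad r_v=\frac{tN_a}a .$$

Both rates are positive for small $a$, since $r_u>0$ and $\eta^v\to1/f$. The new filters are multiples of

$$h_a+r_u\sigma g=h/N_a,\qquad g+r_v\sigma h_a=(1-t\sigma^2)g+(t/a)\sigma h .$$

After rescaling, multiplication by $F(-t\sigma/a)$ gives the pair $(h,(1-t\sigma^2)g)$. This proves the claim. By symmetry, $\operatorname{diag}(1-t\sigma^2,1)\in\mathcal S$ as well.

**Step 3: factorization.** Let $(h,g)$ be admissible. Apply Euclid's algorithm to the first column of $T(h,g)$. Its two entries have opposite parity, so the row operations are of the forms in Step 1. The upper entry keeps its constant term $1$, so the algorithm ends with a zero lower entry. Thus, for some $M\in\mathcal S$ with determinant one,

$$T(h,g)=M\begin{pmatrix}d_1(\sigma^2)&\phi\\0&d_2(\sigma^2)\end{pmatrix}=M\operatorname{diag}\big(1,d_2(\sigma^2)\big)\,E(\phi)\operatorname{diag}\big(d_1(\sigma^2),1\big).$$

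Here $\phi$ is odd, $d_1(0)=d_2(0)=1$, and $d_1d_2=D_{h,g}$. So $d_1$ and $d_2$ are products of real factors $1-tx$. Steps 1 and 2 give $T(h,g)\in\mathcal S$, which completes the proof of (a).

### F.3 SIMULTANEOUS OPTIMALITY

By (10),

$$D_{\bar h,\bar g}(x)=\frac{\beta_u\beta_v(z_uz_v-\lambda^2x)}{\lambda^4(z-x)^2}=\frac{\beta_u\beta_v}{\lambda^2(z-x)}.$$

Suppose $(m_u,m_v)\in\mathcal A$. By (a), (11) and (9), there are multiples of admissible pairs whose four parts converge in $L^2(K)$ to those of $(\bar h,\bar g)$. Their determinants are real-rooted and converge in $L^1(K)$ to $D_{\bar h,\bar g}$. Lemma 2 forces $\beta_u\beta_v=0$, that is, $\alpha_u\alpha_v=0$.

Conversely, suppose $\alpha_v=0$. Then (10) gives $\bar g=(\lambda/z_v)\sigma\bar h$. Take the schedules in the proof of Theorem 1(a), with $\mathcal O_u(h)\to m_u$. By Lemma 3(b), one more $v$-phase makes $g$ proportional to $\sigma h$ and leaves $h$ unchanged. Since

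$$\|\sigma(\bar h-th)\|_v\le\sqrt L\,\|\bar h-th\|_u,$$

identity (11) gives $\mathcal O_v(g)\to m_v$. So $(m_u,m_v)\in\mathcal A$. The case $\alpha_u=0$ is symmetric. □
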